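\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A direct proof of normal and Poisson approximation bounds for functions of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a shorter proof of N.~T.~Dung's Wasserstein bound in the normal approximation of a centered, square-integrable function of countably many independent random variables. One orthogonality relation and the ordinary Taylor formula replace the calculus of difference operators, and the constant of the third-moment term drops from $2$ to $1$. The same identity yields his Kolmogorov bound and, for functions with values in the nonnegative integers, his two Poisson bounds. These bounds contain a random series, which we understand as convergent in $L^1$. An example shows that almost sure convergence would not be enough for the normal Wasserstein bound.
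\end{abstract}
\noindent\emph{Keywords:} Stein's method, Martingale differences, Wasserstein distance, Kolmogorov distance, Total variation distance.\\
{\em 2020 Mathematics Subject Classification:} 60F05, 60G42.

\section{Introduction}
The Malliavin--Stein method of Nourdin \& Peccati \cite{NP} estimates the distance to the normal law by an integration by parts followed by a chain rule. For functions of finitely many independent random variables, Chatterjee \cite{Cha} and Lachi\`eze-Rey \& Peccati \cite{LP} obtained bounds of a similar kind by resampling coordinates. Infinite sequences were treated by Decreusefond \& Halconruy \cite{DH}, Privault \& Serafin \cite{PS}, Dung \cite{Dung} and D\"obler \cite{Dob}. Our purpose is to simplify the proof of the main theorem of \cite{Dung}.

Let $X=(X_1,X_2,\ldots)$ be independent random variables with values in a measurable space, and let $F=F(X)\in L^2(P)$. Write $E_i$ for integration over $X_i$ alone, $\mathcal F_i=\sigma(X_k,k\le i)$, and
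$$\D_iF=F-E_iF,\qquad M_i=E[\D_iF|\mathcal F_i],$$
$$Z=\sum_{i=1}^\infty M_i\,\D_iF,\qquad \mathcal L_r(F)=\sum_{i=1}^\infty E|\D_iF|^r.$$
The statements in \cite{Dung} involve one more operator: $2(\dd_iF)^2$ is the mean square change of $F$, given $X$, when $X_i$ is resampled. A mean square is a squared mean plus a variance, so
\begin{equation}\label{small}
2(\dd_iF)^2=(\D_iF)^2+E_i(\D_iF)^2.
\end{equation}
Theorem 3.1 of \cite{Dung} asserts that, if $E[F]=0$ and $N$ is standard normal, then
\begin{align}
d_W(F,N)&\le\sqrt{\frac2\pi}\,E|1-Z|+2\sum_{i=1}^\infty E\big[(\dd_iF)^2|M_i|\big]\label{old1}\\
&\le\sqrt{\frac2\pi}\Big(|1-E[F^2]|+\sqrt{Var(Z)}\Big)+2\mathcal L_3(F).\label{old2}
\end{align}

No mode of convergence for $Z$ is specified in \cite{Dung}, but the proof there exchanges this sum with expectations. Accordingly, \emph{whenever $Z$ appears in a lemma or theorem, its series is assumed to converge in $L^1(P)$.} This is automatic when $\mathcal L_2(F)<\infty$, and in particular for finitely many variables. Some convention of this kind is needed, because (\ref{old1}) can fail for an almost sure sum (Example \ref{ex}). Remark \ref{free} gives a version that needs no convergence at all.

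The proof in \cite{Dung} has three preparatory steps. It establishes commutation and duality rules for $\D_i$ (Proposition 2.1). It deduces a covariance formula (Theorem 2.1, due to \cite{DH}), which produces $\D_if(F)=f(F)-E_i[f(F)]$. It then expands this difference by a chain rule (Lemma 3.1), which requires an independent copy of $X$ and the operator $\dd_i$.

We avoid these steps by subtracting $f(E_iF)$ rather than $E_i[f(F)]$. This is allowed because $M_i$ is orthogonal to \emph{every} square-integrable variable that does not involve $X_i$. Thus, for centered $F$ and Lipschitz $f$,
\begin{equation}\label{idea}
E[Ff(F)]=\sum_{i=1}^\infty E\big[M_i\big(f(F)-f(F-\D_iF)\big)\big].
\end{equation}
Each term now contains an increment of $f$ between two points, and Taylor's formula finishes the proof. The remainder is also smaller, which turns $2\mathcal L_3(F)$ into $\mathcal L_3(F)$. We retain from the original argument the martingale convergence theorem and the classical bounds for Stein's equation. The latter are reproved in Remark \ref{factors}, so that the whole argument can be checked here.

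The device in (\ref{idea}) is the leave-one-out argument that goes back to Stein \cite{Stein}. The closest general result we know is due to Chen \& R\"ollin \cite{CR}. In their language, (\ref{idea}) for $n$ variables says that $(F,E_UF,-nM_U)$ is a Stein coupling, where $U$ is an independent uniform index. Given this coupling, their Corollary 2.2 yields a bound of the same form under unit variance and finite fourth moments. We do not use that result. An expansion at $E_iF$ occurs in \cite[Theorem 3.2]{Dung} for linear $F$, still in combination with the covariance formula and resampling. D\"obler develops the operator calculus further, including a new chain rule, and obtains related bounds from the covariance formula \cite[Theorem 3.7]{Dob}. Our step-by-step comparison is with \cite{Dung} only, and we claim no priority for the improved constant. Our point is that pairing $M_i$ with $E_iF$ makes the operator calculus unnecessary.

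Section 2 proves the basic identity. Section 3.1 deduces (\ref{old1}) and (\ref{old2}); their proof consists of Lemma \ref{key} and Theorem \ref{W} alone. Section 3.2 and Section 4 obtain the other three abstract bounds of \cite{Dung} from the same identity.

\section{An identity based on martingale differences}
Conditioning on $\mathcal F_i$ integrates out $X_{i+1},X_{i+2},\ldots$. Hence, by Fubini's theorem,
\begin{equation}\label{mart}
M_i=E[F|\mathcal F_i]-E[F|\mathcal F_{i-1}]\qquad\text{and}\qquad E_iM_i=0.
\end{equation}
By the martingale convergence theorem, $\sum_iM_i=F-E[F]$ in $L^2(P)$.

\begin{lem}\label{key}
Let $F=F(X)\in L^2(P)$, with $Z$ convergent in $L^1(P)$. Let $f$ be an indefinite integral of a bounded Borel function $f'$, and put
$$R_i:=f(F)-f(E_iF)-f'(F)\D_iF=\int_{E_iF}^F\big(f'(t)-f'(F)\big)\,dt.$$
Then
\begin{equation}\label{id}
Cov(F,f(F))=E[f'(F)Z]+\sum_{i=1}^\infty E[M_iR_i].
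\end{equation}
\end{lem}
\begin{proof}
Since $f$ is Lipschitz, $f(F)$, $f(E_iF)$ and $R_i$ belong to $L^2(P)$. The variable $f(E_iF)$ does not involve $X_i$, so $E[M_if(E_iF)]=0$ by (\ref{mart}). Therefore
\begin{equation}\label{term}
E[M_if(F)]=E[f'(F)M_i\D_iF]+E[M_iR_i].
\end{equation}
Summing over $i$ gives (\ref{id}).
\end{proof}
The choice $f(t)=t$ gives $E[Z]=Var(F)$. Hence, for every real $\theta$,
\begin{equation}\label{var}
E|\theta-Z|\le|\theta-Var(F)|+\sqrt{Var(Z)}.
\end{equation}

\section{Normal approximation by Stein's method}
\subsection{Wasserstein distance}
The distance $d_W(F,N)$ is the supremum of $|E[h(F)]-E[h(N)]|$ over $h\in\mathcal C^1$ with $\|h'\|_\infty\le1$. For each such $h$ there is $f\in\mathcal C^2$ with
\begin{equation}\label{stein}
f'(z)-zf(z)=h(z)-E[h(N)],\qquad\|f'\|_\infty\le\sqrt{2/\pi},\qquad\|f''\|_\infty\le2;
\end{equation}
see \cite[Lemma 2.4]{CGS} or Remark \ref{factors}.

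\begin{thm}\label{W}
Let $F=F(X)\in L^2(P)$ be centered, with $Z$ convergent in $L^1(P)$. Then
\begin{align}
d_W(F,N)&\le\sqrt{\frac2\pi}\,E|1-Z|+\sum_{i=1}^\infty E\big[(\D_iF)^2|M_i|\big]\label{new1}\\
&\le\sqrt{\frac2\pi}\Big(|1-E[F^2]|+\sqrt{Var(Z)}\Big)+\mathcal L_3(F).\label{new2}
\end{align}
The inequalities (\ref{old1}) and (\ref{old2}) hold as well.
\end{thm}
\begin{proof}
By (\ref{stein}) and Lemma \ref{key},
\begin{equation}\label{main}
E[h(F)]-E[h(N)]=E[f'(F)(1-Z)]-\sum_{i=1}^\infty E[M_iR_i].
\end{equation}
Taylor's formula gives $|R_i|\le(\D_iF)^2$. This proves (\ref{new1}), and also (\ref{old1}) because $(\D_iF)^2\le2(\dd_iF)^2$.

Conditional expectations contract $L^p$ norms. Thus $\|M_i\|_3\le\|\D_iF\|_3$, and both $(\D_iF)^2$ and $(\dd_iF)^2$ have $L^{3/2}$ norm at most $\|\D_iF\|_3^2$. By H\"older's inequality,
\begin{equation}\label{holder}
E\big[(\D_iF)^2|M_i|\big]\le E|\D_iF|^3,\qquad E\big[(\dd_iF)^2|M_i|\big]\le E|\D_iF|^3.
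\end{equation}
Together with (\ref{var}), these give (\ref{new2}) and (\ref{old2}).
\end{proof}

\begin{rem}\label{factors}
Here is a short verification of the classical facts (\ref{stein}). It starts from the semigroup form of the solution, due to Barbour \cite{Bar} and G\"otze \cite{Got}. Put $Y_t=z\cos t+N\sin t$ and
$$f(z)=-\int_0^{\pi/2}E[h'(Y_t)]\sin t\,dt.$$
Differentiating the density of $Y_t$ in $z$ gives
$$f'(z)=-\int_0^{\pi/2}E[Nh'(Y_t)]\cos t\,dt.$$
Hence $|f|\le1$, $|f'|\le E|N|=\sqrt{2/\pi}$, and
$$f'(z)-zf(z)=-\int_0^{\pi/2}\frac{d}{dt}E[h(Y_t)]\,dt=h(z)-E[h(N)].$$
It follows that $f\in\mathcal C^2$ and $f''=h'+v$, where $v=f+zf'$ satisfies $zv'=2(v-f)+z^2(h'+v)$. For $z\ne0$ let $w=z^{-2}e^{-z^2/2}$. Then
$$zw'=-(z^2+2)w,\qquad z(vw)'=(z^2h'-2f)w,$$
so $|(vw)'|\le|w'|$. Both $w$ and $vw$ vanish at $\pm\infty$, and $w$ is monotone on each half-line. Integrating from $z$ to infinity along its half-line gives $|v|\le1$, whence $|f''|\le2$.
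\end{rem}

\begin{rem}\label{free}
Let $Z_n$ be the $n$th partial sum of $Z$. Sum (\ref{term}) over $i\le n$, estimate as above, and only then let $n\to\infty$. This shows that (\ref{new1}) and (\ref{old1}) hold for \emph{every} centered $F=F(X)\in L^2(P)$, with $\liminf_nE|1-Z_n|$ in place of $E|1-Z|$. Note also that Lemma \ref{key}, and hence each of our theorems, uses only weak convergence of $Z_n$ in $L^1(P)$.
\end{rem}

The next example explains our convention on $Z$. It is not used in any proof.

\begin{exam}\label{ex}
We show that (\ref{old1}) can fail if $Z$ is only an almost sure sum, even an absolutely convergent one. The idea is to shift $Z$ by the gambler's doubling strategy while hardly changing $F$.

Let the $X_i$ be independent fair signs, divided into consecutive blocks. Block $0$ has $m_0$ signs, with sum $S_0$. Block $k\ge1$ has an odd number $m_k$ of signs, with sum $S_k$, followed by one more sign $\eta_k$. For $k\ge1$ put
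$$\varphi_k=\pi S_k/4,\qquad s_k=\sqrt2\,\eta_k\cos\varphi_k,\qquad c_k=2^{k-1}\ind_{\{s_1=\dots=s_{k-1}=1\}}.$$
The $s_k$ are independent fair signs. So, almost surely, only finitely many $c_k$ are nonzero and $\sum_kc_ks_k=-1$. Let $F=\sum_{k\ge0}G_k$, where
$$G_0=\sqrt{2/m_0}\,S_0,\qquad G_k=m_k^{-3/5}S_k+2\sqrt2\,m_k^{-2/5}c_k\eta_k\sin\varphi_k.$$
The choice of the $m_k$ below makes $\sum_k\|G_k\|_2$ finite. Each $G_k$ is centered given the earlier blocks, so the $M_i$ of block $k$ are the martingale differences of $G_k$.

Consider the finite sums $V_k=\sum_iM_i\D_iG_k$. Clearly $V_0=2$. If $k\ge1$ and $X_i$ is a summand of $S_k$, then $M_i=m_k^{-3/5}X_i$ and $\D_i\sin\varphi_k=\frac12(X_i\cos\varphi_k+\sin\varphi_k)$, so
$$M_i\D_iG_k=m_k^{-6/5}+m_k^{-1}c_k\big(s_k+\sqrt2\,\eta_kX_i\sin\varphi_k\big).$$
Allow implied constants to depend only on $k,m_0,\ldots,m_{k-1}$. Every $\D_iG_k$ is $O(m_k^{-2/5})$, and $V_k$ has only $O(1)$ further terms, in each of which $M_i=O(1)$. Consequently, the four quantities
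$$\|V_k-c_ks_k\|_2,\qquad\Big\|\Big(\sum_i|M_i\D_iG_k|-2c_k\Big)_+\Big\|_\infty,\qquad\mathcal L_3(G_k)^{1/3},\qquad\|G_k\|_2$$
tend to $0$ as $m_k\to\infty$.

Given $\delta>0$, choose $m_0$ with $\mathcal L_3(G_0)^{1/3}\le\delta$ and $E|G_0|\ge\sqrt2\,E|N|-\delta$. Then choose $m_1,m_2,\ldots$ successively so that the four quantities are at most $2^{-k}\delta$. The double series $\sum_{i,k}M_i\D_iG_k$ converges absolutely almost surely. Hence so does $Z$, and $Z=\sum_kV_k$ satisfies $\|Z-1\|_2\le\delta$. Minkowski's inequality gives $\mathcal L_3(F)\le8\delta^3$. By (\ref{holder}), the right-hand side of (\ref{old1}) is at most $\delta+16\delta^3$, whereas
$$d_W(F,N)\ge E|F|-E|N|\ge(\sqrt2-1)\sqrt{2/\pi}-2\delta.$$
So (\ref{old1}) fails for small $\delta$.
\end{exam}

\subsection{Kolmogorov distance}
Let $d_K(F,N)=\sup_x|P(F\le x)-P(N\le x)|$. By \cite[Lemmas 2.2 and 2.3]{CGS}, for every $x\in\mathbb R$ there is a Lipschitz function $f$, with a version $f'$ of its derivative, such that for all real $z,t$
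\begin{gather}
f'(z)-zf(z)=\ind_{\{z\le x\}}-P(N\le x),\qquad|f'(z)|\le1,\label{K1}\\
|tf(t)-zf(z)|\le\big(|z|+\sqrt{2\pi}/4\big)|t-z|.\label{K2}
\end{gather}
The following statement contains Theorem 3.3 of \cite{Dung}, where $B_2$ has $(\dd_iF)^2$ in place of the smaller $\frac12(\D_iF)^2$. We split the remainder as is done there, and treat the discontinuous part by Jensen's inequality.

\begin{thm}\label{K}
Let $F=F(X)\in L^2(P)$ be centered, with $Z$ convergent in $L^1(P)$. Then
$$d_K(F,N)\le E|1-Z|+B_1+B_2\le|1-E[F^2]|+\sqrt{Var(Z)}+B_1+B_2,$$
where
\begin{align*}
B_1&=\sup_{x\in\mathbb R}\sum_{i=1}^\infty E\Big[\big(\D_iF\,\D_i\ind_{\{F>x\}}+E_i[\D_iF\,\D_i\ind_{\{F>x\}}]\big)|M_i|\Big],\\
B_2&=\frac12\sum_{i=1}^\infty E\Big[\big(|F|+\sqrt{2\pi}/4\big)(\D_iF)^2|M_i|\Big].
\end{align*}
\end{thm}
\begin{proof}
By (\ref{K1}) and Lemma \ref{key}, the identity (\ref{main}) holds with $h=\ind_{(-\infty,x]}$. In view of (\ref{var}), it suffices to show that $\sum_iE|M_iR_i|\le B_1+B_2$. Fix $i$ and write $y=E_iF$, $I=\ind_{\{F>x\}}$ and $C=E_i[\D_iF\,\D_iI]$. By (\ref{K1}),
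$$R_i=\int_y^F\big(tf(t)-Ff(F)\big)\,dt+\int_y^F\big(I-\ind_{\{t>x\}}\big)\,dt.$$
By (\ref{K2}), the first integral is at most $\frac12(|F|+\sqrt{2\pi}/4)(\D_iF)^2$ in absolute value, which accounts for $B_2$. The second equals $J:=(y-x)_+-(y-x)I\ge0$. Jensen's inequality gives
$$(y-x)_+\le E_i[(F-x)I]=C+(y-x)E_iI.$$
Since $(F-x)\D_iI\ge0$, we conclude that
$$J\le C+(x-y)\D_iI\le C+\D_iF\,\D_iI,$$
which accounts for $B_1$.
\end{proof}

\section{Poisson approximation by the Chen--Stein method}
Let $\mathbb N=\{0,1,\ldots\}$, let $\mathrm{Pn}(\theta)$ be a Poisson variable with mean $\theta>0$, and put $\Delta f(k)=f(k+1)-f(k)$. The distances $d_{TV}$ and $d_W$ between $F$ and $\mathrm{Pn}(\theta)$ are the suprema of $|E[h(F)]-E[h(\mathrm{Pn}(\theta))]|$ over indicators and over $1$-Lipschitz functions on $\mathbb N$, respectively. For each such $h$, the equation
\begin{equation}\label{chen}
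\theta f(k+1)-kf(k)=h(k)-E[h(\mathrm{Pn}(\theta))],\qquad k\in\mathbb N,
\end{equation}
has a solution with $\|f\|_\infty\le\kappa_0$, $\|\Delta f\|_\infty\le\kappa_1$ and $\|\Delta^2f\|_\infty\le2\kappa_2$, where
\begin{align*}
&\kappa_0=1\wedge\sqrt{\frac2{e\theta}},\quad\kappa_1=\kappa_2=\frac{1-e^{-\theta}}\theta&&\text{for }d_{TV},\\
&\kappa_0=1,\quad\kappa_1=1\wedge\frac8{3\sqrt{2e\theta}},\quad\kappa_2=\frac23\wedge\frac1\theta&&\text{for }d_W.
\end{align*}
These estimates come from \cite{BHJ} and \cite[Theorem 1.1]{BX}, respectively, and are the ones used in \cite{Dung}. The next statement combines Theorems 4.1 and 4.2 of that paper.

\begin{thm}\label{P}
Let $F=F(X)\in L^2(P)$ take values in $\mathbb N$, with mean $\mu$, variance $\sigma^2$, and $Z$ convergent in $L^1(P)$. For $d=d_{TV}$ or $d=d_W$, with the corresponding constants,
\begin{align*}
d(F,\mathrm{Pn}(\theta))&\le\kappa_0|\theta-\mu|+\kappa_1E|\theta-Z|+\kappa_2\sum_{i=1}^\infty E\big[\big(2(\dd_iF)^2+\D_iF\big)|M_i|\big]\\
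&\le\kappa_0|\theta-\mu|+\kappa_1\big(|\theta-\sigma^2|+\sqrt{Var(Z)}\big)+\kappa_2\big(2\mathcal L_3(F)+\mathcal L_2(F)\big).
\end{align*}
\end{thm}
\begin{proof}
Extend $f$ linearly between integers and by $f(0)$ on the negative half-line, and take $f'(t)=\Delta f(\lfloor t\rfloor)$ for $t\ge0$. By (\ref{chen}) and Lemma \ref{key},
$$E[h(F)]-E[h(\mathrm{Pn}(\theta))]=(\theta-\mu)E[f(F)]+E[f'(F)(\theta-Z)]-\sum_{i=1}^\infty E[M_iR_i].$$
For $t\ge0$ we have $|f'(t)-f'(F)|\le2\kappa_2|\lfloor t-F\rfloor|$. Hence $|R_i|\le\kappa_2\,q(E_iF-F)$, where $q(s)=2\int_0^s\lfloor t\rfloor\,dt$. The function $q$ is convex and equals $s^2-s$ at the integers. So, by Jensen's inequality, almost surely for all integers $u$,
$$q(E_iF-u)\le E_i\big[(F-u)^2-(F-u)\big]=E_i(\D_iF)^2+(u-E_iF)^2+(u-E_iF).$$
Evaluating the two outer expressions at $u=F$ and using (\ref{small}), we get $|R_i|\le\kappa_2\big(2(\dd_iF)^2+\D_iF\big)$. This proves the first bound. The second follows from (\ref{var}), (\ref{holder}) and $E|M_i\D_iF|\le E|\D_iF|^2$.
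\end{proof}

\end{document}
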